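# Integrality Gaps and the Hardness of Integer Packing Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinitz and Gupta interdict maximum matchings by interdicting an LP relaxation and then paying its integrality gap. We show that, as a method for packing integer programs, this cannot be improved even with an NP oracle. For every fixed integer $\gamma\ge2$, consider hypergraphs in which the matching LP of every subhypergraph has gap at most $\gamma$. With an NP oracle, the method gives a $\gamma$-approximation for matching interdiction on these hypergraphs. We prove that no smaller constant is possible unless the polynomial hierarchy collapses. Under the same assumption, oracle algorithms have ratio $\Omega(\sqrt q/\log^3q)$ on $q$-uniform hypergraphs, for large fixed $q$. Without an oracle, we give a $(4q+1)$-approximation and a lower bound of $\Omega(q/\log^3q)$ assuming $\mathrm{NP}\ne\mathrm{RP}$.

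## 1 Introduction

An interdiction problem has two players. The *interdictor* spends a budget to delete resources, and the *follower* then solves a maximization problem on what remains. The interdictor wants the follower's value to be small. In matching interdiction, studied by Zenklusen [2], the resources are the edges of a graph and the follower takes a maximum-weight matching.

Dinitz and Gupta [1] obtained the first constant-factor approximation for the weighted problem, in two steps. They first approximate the interdiction of any packing LP within $O(\log q\cdot\min\{q,\log k\})$, where columns have at most $q$ nonzeros and rows have at most $k$. They then pass to the integer problem at the cost of the integrality gap [1, Lemma 1]. The second step applies to every packing integer program, and has also been used for knapsack interdiction [3].

We ask whether this second loss is necessary. To isolate it, we give the algorithm an NP oracle. The oracle solves the LP interdiction problem exactly, so the integrality gap is the only loss left. It also solves the follower's integer program exactly, so one might expect that the relaxation is no longer needed. Our main result is that, in the worst case, the relaxation is still the best one can use.

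We work with *Hypergraph Matching Interdiction* (HMI), in which the interdictor deletes hyperedges and the follower takes a maximum-weight family of disjoint hyperedges. An instance has *hereditary gap* at most $\gamma$ if the matching LP has integrality gap at most $\gamma$ after any deletion. It is *unweighted* if all weights and deletion costs equal one.

**Theorem 1.** *Fix an integer $\gamma\ge2$ and $\varepsilon>0$. On instances of hereditary gap at most $\gamma$, HMI has a polynomial-time $\gamma$-approximation with an NP oracle. Unless the polynomial hierarchy collapses, it has no randomized polynomial-time $(1-\varepsilon)\gamma$-approximation with an NP oracle. The lower bound holds for unweighted $q$-uniform hypergraphs with $q=O_\varepsilon(\gamma^2\log^6\gamma)$.*

**Corollary 1.** *Unless the polynomial hierarchy collapses, for all large fixed $q$, every randomized polynomial-time algorithm with an NP oracle has ratio $\Omega(\sqrt q/\log^3q)$ for unweighted $q$-uniform HMI.*

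For hyperedges of size at most $q$, the integrality gap is at most $q$, so the two steps of [1] give a polynomial-time ratio of $O(q\log q\cdot\min\{q,\log k\})$. We determine how far this can be improved, up to logarithmic factors.

**Theorem 2.** *HMI has a deterministic polynomial-time $(4q+1)$-approximation when hyperedges have size at most $q$. For unit weights and hereditary gap at most $\gamma$, the ratio is also at most $4\gamma+1$. Unless $\mathrm{NP}=\mathrm{RP}$, for all large fixed $q$, every randomized polynomial-time algorithm has ratio $\Omega(q/\log^3q)$ for unweighted $q$-uniform HMI.*

The lower bounds apply to algorithms that only output a deletion set and do not estimate its value. They use large constant $q$, so they do not bound the ratio for graphs or for LP interdiction. With an oracle, the right exponent of $q$ remains open between $1/2$ and $1$.

The main difficulty is that the interdictor obeys only a cardinality constraint, so the surviving hyperedges need not encode a truth assignment. We therefore let the follower commit to an arbitrary small set and prove that it can answer every assignment obtained by list decoding that set. Three further devices handle the remaining issues:

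- Sparse linear equations let the follower exploit survivors that are spread too thinly to be covered by the commitment.
- A symmetry makes all hyperedges of a test equally useful to the follower.
- Random tags hold the hereditary gap to $\gamma$.

Many interdiction problems are $\Sigma_2^p$-hard to solve exactly [4, 5]. The closest approximation results that we know are the constant-factor bounds for min-max problems of Ko and Lin [6] and Haviv, Regev and Ta-Shma [7], and the larger gaps of Umans [8] for $\Sigma_2^p$ minimization problems. These do not concern sparse packing programs or their integrality gaps. The follower's own problem is hard to approximate within $\Omega(q)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [10], improving on [9], but an NP oracle removes that obstacle.

Several ingredients come from earlier work. Dispersers and list-decodable codes are used to create gaps above NP in [8, 11]. Our hypergraph is a version of the conflict graph of [12], sparsified in the spirit of [13, 10]. Randomizing a proof so that it uses all accepting views is an idea of Feige and Kilian [14]. The rounding in Theorem 2 adapts the threshold-and-greedy method for partial set cover [15, 16].

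## 2 Hypergraph Matching Interdiction and Coloring Systems

An instance of HMI consists of a hypergraph $(V,E)$ with nonempty hyperedges, weights $w_e>0$, costs $r_e\ge0$, and a budget $B$. For $S\subseteq E$, let $\nu(S)$ be the maximum weight of a matching in $S$, and let
$$\nu^*(S)=\max\Big\{\sum_{e\in S}w_ex_e\ :\ \sum_{e\in S:\,v\in e}x_e\le1\ \ \forall v\in V,\ \ x\ge0\Big\}.$$
We describe a solution by the set $S$ that survives. It is *feasible* if $r(S)\ge P$, where $P=r(E)-B$. We may assume $P>0$. The optimum $\mathrm{OPT}$ is the least $\nu(S)$ over feasible $S$. The hereditary gap is at most $\gamma$ if $\nu^*(S)\le\gamma\nu(S)$ for all $S\subseteq E$. A randomized algorithm must meet its guarantee with probability at least $2/3$.

### 2.1 Relating the Integral and Fractional Problems

The upper bound in Theorem 1 is the argument of [1, Lemma 1].

**Lemma 1.** *With an NP oracle, HMI has a polynomial-time $\gamma$-approximation on instances of hereditary gap at most $\gamma$.*

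*Proof.* Since $\nu^*$ is computable in polynomial time, the oracle lets us find a feasible $S$ minimizing $\nu^*(S)$. If $S^*$ is optimal for HMI, then $\nu(S)\le\nu^*(S)\le\nu^*(S^*)\le\gamma\nu(S^*)$. ∎

### 2.2 A Polynomial-Time Algorithm

**Lemma 2.** *The two upper bounds in Theorem 2 hold.*

*Proof.* Fix a hyperedge weight $\omega$. For each vertex $v$ and each hyperedge weight $\theta\le\omega$, define the *star* $F=\{e\ni v:w_e\le\theta\}$, with price $\theta_F=\theta$. A matching has at most one hyperedge in each star. Write $x(e)=\sum_{F\ni e}x_F$, and solve the LP
$$T=\min\Big\{\sum_F\theta_Fx_F\ :\ \sum_e r_e\min\{1,x(e)\}\ge P,\ \ x\ge0\Big\}.$$
We choose the $\omega$ that minimizes $4T+\omega$.

To bound this minimum, let $\omega$ be the largest weight in an optimal solution $S^*$, so that $\omega\le\mathrm{OPT}$. Take a greedy matching in $S^*$ in order of decreasing weight. For each of its hyperedges $f$, buy the star of price $w_f$ at every vertex of $f$. These stars cover $S^*$, so $T\le q\,\mathrm{OPT}$. For unit weights, LP duality also gives $T\le\nu^*(S^*)\le\gamma\,\mathrm{OPT}$.

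It remains to find a feasible set of value at most $4T+\omega$. Let $S_1=\{e:x(e)\ge1/2\}$. Summing $w_e\le2\sum_{F\ni e}\theta_Fx_F$ over a matching gives $\nu(S_1)\le2T$. We are done unless $P'=P-r(S_1)$ is positive.

In that case we grow a set $S_2$ disjoint from $S_1$. While $r(S_2)<P'$,
$$\sum_{e\notin S_1\cup S_2}r_ex(e)\ge P'-r(S_2)/2>P'/2.$$
Hence some star $F$ contains new hyperedges of total cost at least $\theta_FP'/(2T)$. Add them to $S_2$. The stars chosen before the last have total price at most $2T$, so $\nu(S_2)\le2T+\omega$. Return $S_1\cup S_2$. ∎

### 2.3 Coloring Systems

Both lower bounds pass through the same intermediate object. A *coloring system* is a family $(G_g)_{g\in I}$ of loopless multigraphs, each with at least one edge. Their vertex sets may overlap. A *coloring* maps all vertices to $\mathbb F_3$. A set $Z\subseteq I$ is *colorable* if one coloring is proper on $G_g$ for all $g\in Z$.

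A nonempty set $U\subseteq I$ is a *$(\delta,\beta,\Lambda)$-obstruction* if it has two properties.

- **(O1)** Under every coloring, at most $\beta|U|$ indices $g\in U$ have less than a $\delta$ fraction of the edges of $G_g$ monochromatic.
- **(O2)** At most $\Lambda|U|$ of the graphs $G_g$, $g\in I$, contain a vertex of $\bigcup_{g'\in U}G_{g'}$.

Our graphs come from PCPs of proximity [17], in the form given by Dinur [18, Section 9]. Distances are relative Hamming distances, and the distance to the empty set is $1$.

**Fact 1.** *There are a constant $c>0$ and a polynomial-time algorithm that maps a Boolean circuit $D$ with input set $X$ to a loopless multigraph containing $X$ and a further vertex $\top$, with the following properties.*

1. *Every accepted input $X\to\{0,1\}\subset\mathbb F_3$ extends to a proper coloring.*
2. *For every coloring $\chi$, the fraction of monochromatic edges is at least $c$ times the distance from the word $(\mathbf 1[\chi(v)=\chi(\top)])_{v\in X}$ to $D^{-1}(1)$.*

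The cited result gives constant-size constraints with these properties, which we may write as a 3CNF. Apply the textbook reduction to 3-coloring, with $\top$ the "true" vertex of the palette. For each clause, list its gadget, the palette triangle, and the triangles of its variables, keeping repeated edges. Each list has constant size, and a properly colored list implies that its clause is satisfied. This gives Fact 1.

## 3 Lower Bounds for Hypergraph Matching Interdiction

We first turn a coloring system into a hypergraph in which obstructions yield large sets with small matchings. We then encode a $\Sigma_2^p$-complete problem in a coloring system.

### 3.1 Reduction from Coloring Systems

Fix constants $\gamma\ge2$, $\delta\in(0,1]$, $\Lambda\ge1$ and $\varepsilon\le1/5$, where $\gamma$ and $1/\varepsilon$ are positive integers. Put
$$\ell=\Big\lceil\frac4\delta\ln\frac\gamma\varepsilon\Big\rceil,\qquad d=\Big\lceil\frac{60\,\ell\Lambda\gamma\ln(\gamma+3)}{\varepsilon^2}\Big\rceil,\qquad \Delta=\frac{100\,\ell d}{\varepsilon},$$
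$$q=2\Delta+2,\qquad K=100d^3(\Delta+1),\qquad Q=162^\ell. \tag{3.1}$$

**Tests.** All variables take values in $\mathbb F_3$. Every vertex of the coloring system is a variable. Each $g\in I$ also has its own *twin* $v_g$ of every vertex $v$ of $G_g$, and three *hubs* $h_{g,1},h_{g,2},h_{g,3}$. Orient the edges of $G_g$ arbitrarily. Each edge $(u,v)$ gives two *tests of $g$*:
$$v-v_g-h_{g,1}-h_{g,2}-h_{g,3}=0,\qquad u-v_g-h_{g,1}-h_{g,2}-h_{g,3}\ne0. \tag{3.2}$$
A monochromatic edge fails at least one of its tests. A proper coloring passes both, if twins copy their vertices and hubs are zero.

**Constraints.** Take $\ell$ disjoint copies of all variables and tests, called *layers*. Let $M$ be $3000d^3\ell/\varepsilon$ times the number of tests in a layer. For each $g$, generate $M$ independent *constraints of $g$*. Each is the conjunction of $\ell$ independent uniformly random tests of $g$, one from each layer. It therefore uses $5\ell$ distinct variables.

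Let $\lambda_z$ be the expected number of constraints that use the variable $z$. Either $\lambda_z=0$ or $\lambda_z\ge d$. Create $\lceil\lambda_z/d\rceil\le2\lambda_z/d$ *clones* of $z$, and replace each occurrence of $z$ by an independent uniformly random clone. Give each constraint an independent uniform *tag* in $\{1,\dots,\gamma\}$.

The *degree* of a constraint $C$ is the number of pairs $(C',z)$ such that $C'\ne C$ and both use the clone $z$. Discard all constraints of degree greater than $\Delta$.

**Hyperedges.** A *view* of a constraint is a satisfying assignment to its clones. A test has $81$ or $162$ satisfying assignments, so the number of views divides $Q$. Each remaining constraint *owns* $Q$ hyperedges, with equally many labeled by each view. Hyperedges intersect according to the following rule.

> **(∗)** Two hyperedges intersect exactly when they have the same owner, or their owners have different tags and their views disagree on a common clone.

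To realize (∗), put one vertex in all hyperedges of each owner. Next, consider two owners $C,C'$ with different tags, a common clone $z$, and values $\alpha\ne\alpha'$. Put a new vertex in the hyperedges of $C$ with $z=\alpha$ and in those of $C'$ with $z=\alpha'$. Every hyperedge now has at most $2\Delta+1$ vertices. Pad it to size $q$ with private vertices.

All weights and costs are one, and the construction takes randomized polynomial time. For $Z\subseteq I$, let $E(Z)$ be the set of hyperedges owned by constraints of indices in $Z$.

**Lemma 3.** *The hypergraph always has hereditary gap at most $\gamma$.*

*Proof.* Suppose the hyperedges of $S$ have $n$ distinct owners. The owners' vertices cover $S$, so $\nu^*(S)\le n$. At least $n/\gamma$ owners have the same tag. By (∗), choosing one hyperedge of $S$ from each of them gives a matching. ∎

**Lemma 4.** *Let $U$ be a $(\delta,\varepsilon/(2\gamma),\Lambda)$-obstruction, and let $N=M|U|$. With probability at least $0.9$,*
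$$|E(U)|\ge(1-\varepsilon)QN\qquad\text{and}\qquad\nu(E(U))\le(1+3\varepsilon)N/\gamma.$$

*Proof.* Each clone is used by at most $d$ constraints in expectation. By independence, a constraint has expected degree at most $5\ell d$, so it is discarded with probability at most $\varepsilon/20$. By Markov's inequality, the first claim fails with probability at most $1/20$.

For the second claim, let $Y$ be the set of all clones of variables that occur in tests of indices in $U$. This set does not depend on the random choices. By (O2), these variables have $\sum_z\lambda_z\le5\ell\Lambda N$. Hence
$$|Y|\le\frac{10\ell\Lambda N}d\le\frac{\varepsilon^2N}{6\gamma\ln(\gamma+3)}. \tag{3.3}$$

A *state* $\psi$ gives each clone in $Y$ either a value in $\mathbb F_3$ or a tag. Fix an order on $Y$. A constraint of an index in $U$ is *allowed* by $\psi$ in either of two cases:

1. all its clones receive values, and these values satisfy it;
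2. some of its clones receive tags, and the first of these receives the constraint's own tag.

Consider a matching in $E(U)$, and its hyperedges whose owners use a given clone. By (∗), any two of them agree on the value of the clone or on the tag. If two disagree on the value, they share a tag. Every other one disagrees on the value with at least one of these two, and so has the same tag. Thus they all agree on the value or they all agree on the tag. Recording this value or tag, and $0$ for unused clones, gives a state that allows all owners in the matching. These owners are distinct, so it suffices to bound the number of constraints that any state allows.

Fix $\psi$, and consider the $N$ constraints before any are discarded. Tags are chosen independently of everything else, so case 2 has probability at most $1/\gamma$.

For case 1, define a random assignment to the original variables. Each variable independently takes the value that $\psi$ gives to a uniformly random one of its clones, or $0$ if there is no such value. Let $p_{g,j}$ be the fraction of tests of $g$ that this assignment satisfies in layer $j$. The variables of a constraint are distinct, so case 1 holds for a constraint of $g$ with probability at most $\mathbb E\prod_jp_{g,j}$.

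Fix the assignment. By (O1), in each layer at most an $\varepsilon/(2\gamma)$ fraction of $g\in U$ have $p_{g,j}>1-\delta/2$. So at most an $\varepsilon/\gamma$ fraction have this property in at least half of the layers. Every other $g$ has
$$\prod_jp_{g,j}\le(1-\delta/2)^{\ell/2}\le\varepsilon/\gamma.$$

The expected number of allowed constraints is therefore at most $(1+2\varepsilon)N/\gamma$. Constraints are allowed independently. By the Chernoff bound, more than $(1+3\varepsilon)N/\gamma$ are allowed with probability at most $\exp(-\varepsilon^2N/(3\gamma))$. By (3.3), a union bound over the $(\gamma+3)^{|Y|}$ states leaves failure probability at most $\exp(-\varepsilon^2N/(6\gamma))<1/20$. ∎

The next two lemmas find large matchings, whichever views the interdictor keeps.

**Lemma 5.** *If one assignment to the clones satisfies the owners of all hyperedges in $S$, then $\nu(S)\ge|S|/Q$. In particular, this holds when $S\subseteq E(Z)$ and $Z$ is colorable.*

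*Proof.* In each layer, independently choose uniform $s\in\{1,-1\}$ and $b_0,b_1,b_2,b_3\in\mathbb F_3$. Change the value $\alpha$ of a clone to

- $s\alpha+b_0$, if it is a clone of a vertex;
- $s\alpha+b_i$, if it is a clone of a hub $h_{g,i}$;
- $s\alpha+b_0-b_1-b_2-b_3$, if it is a clone of a twin.

This multiplies each left-hand side in (3.2) by $s$, so satisfied tests stay satisfied. In any one test, the values of the vertex and the three hubs become uniform and independent of $s$. Together with the left-hand side, they determine the value of the twin. Thus each satisfied test receives a uniformly random satisfying assignment, and each owner receives a uniformly random view.

If $S$ contains $n_C$ hyperedges of $C$, then one of them carries this view with probability at least $n_C/Q$. Select one such hyperedge for each owner that has one. The selected views agree on all common clones, so the hyperedges form a matching. Its expected size is at least $|S|/Q$.

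For the last claim, use the assignment described after (3.2), and give each clone the value of its variable. ∎

**Lemma 6.** *Let $n_0$ be a positive integer, and suppose that every set of at most $Kn_0$ indices is colorable. Put $N=Mn_0$. With probability at least $0.9$, every $S$ with $|S|\ge(1-\varepsilon)QN$ has $\nu(S)\ge(1-\varepsilon)N$.*

*Proof.* We first show that the following event has probability at least $0.95$.

> **(H)** For every index $g$, every layer, and every nonempty set of at most $M/(100d^3)$ constraints of $g$, some hub clone in that layer is used by exactly one constraint of the set.

Each hub has $m=M/d$ clones. A violating set of size $s\ge2$ uses at most $\lfloor s/2\rfloor$ clones of each of the three hubs. For a fixed set and one hub, this has probability at most
$$\binom m{\lfloor s/2\rfloor}\Big(\frac{\lfloor s/2\rfloor}m\Big)^s\le\Big(\frac{es}{2m}\Big)^{s/2}.$$
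For a fixed index and layer, the failure probability is therefore at most
$$\sum_s\Big(\frac{eM}s\Big)^s\Big(\frac{es}{2m}\Big)^{3s/2}\le\sum_s\big(5d\sqrt{s/m}\big)^s\le\frac{25d^2}m\sum_{s\ge2}s\,2^{2-s}=\frac{150d^3}M.$$
The first two sums run over $2\le s\le m/(100d^2)$, where $5d\sqrt{s/m}\le1/2$. Since $M\ge3000d^3\ell|I|$, a union bound proves the claim.

Assume (H), and let $\mathcal C$ be the set of owners of hyperedges in $S$. Suppose first that $|\mathcal C|\ge(\Delta+1)N$. Then we can greedily choose $N$ owners no two of which share a clone, and this gives a matching of size $N$.

Otherwise, let $Z$ be the set of indices that have more than $M/(100d^3)$ constraints in $\mathcal C$. Then $|Z|\le Kn_0$, so $Z$ is colorable. Assign all vertex and twin clones according to a coloring that is proper on $Z$, and set the hub clones of indices in $Z$ to zero. This satisfies all constraints of those indices.

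Now fix $g\notin Z$ and a layer. By repeated use of (H), we can order the constraints of $g$ in $\mathcal C$ so that each uses a hub clone that no earlier one uses. Process them in this order, and choose the value of the new clone to satisfy the test. Each hub belongs to one index and one layer, so these choices do not interfere. Thus $\mathcal C$ is satisfiable, and Lemma 5 finishes the proof. ∎

### 3.2 Constructing Hard Coloring Systems

Let $\varphi(x,y)$ be a Boolean circuit, with $x\in\{0,1\}^n$. Call $x$ *winning* if $\varphi(x,y)=0$ for every $y$. Deciding whether a winning $x$ exists is $\Sigma_2^p$-complete. We use three standard results.

- For every fixed $\eta>0$, there is a polynomial-time encoding $x\mapsto\hat x\in\{0,1\}^L$ with $L=\mathrm{poly}(n)$ that can be list decoded in deterministic polynomial time: given a word, one can list all $x$ such that $\hat x$ agrees with it on at least a $1/2+\eta$ fraction of positions [19].
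- There are polynomial-time constructible binary linear codes $\mathrm{Enc}$ whose relative distance is at least an absolute constant $\delta_0>0$ [20].
- If a subset of $\Omega^t$ has density $\mu$, and its $t$ projections that omit one coordinate have densities $\mu_1,\dots,\mu_t$, then $\mu^{t-1}\le\prod_i\mu_i$. This is the Loomis–Whitney inequality [21].

Fix integers $a,t\ge2$. Put $\rho=2^{-at}$ and $\eta=\rho/(at)$. The index set is
$$I=([L]\times\{0,1\})^{at}.$$
Let $U(x)$ consist of the indices all of whose coordinates $(p,b)$ satisfy $b=\hat x_p$. Then $|U(x)|=\rho|I|$. The next lemma is a hybrid argument of the kind used in Trevisan's extractor [22].

**Lemma 7.** *Given $Z\subseteq I$, one can compute in polynomial time a set $\mathrm{List}(Z)\subseteq\{0,1\}^n$ such that every $x\notin\mathrm{List}(Z)$ satisfies*
$$\frac{|Z\cap U(x)|}{|U(x)|}\le\frac{|Z|}{|I|}+\rho.$$

*Proof.* Fixing all but one coordinate turns the indicator of $Z$ into a function $f:[L]\times\{0,1\}\to\{0,1\}$. For each of the polynomially many such functions, list decode the two words $(f(p,1))_p$ and $(1-f(p,0))_p$. Let $\mathrm{List}(Z)$ be the union of the results.

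Suppose $x$ violates the inequality. Pass from the uniform distribution on $I$ to that on $U(x)$, one coordinate at a time. Some step raises the probability of $Z$ by more than $\eta$. By averaging over the other coordinates, one of the functions $f$ satisfies
$$\tfrac12\,\mathbb E_p\big[f(p,\hat x_p)-f(p,1-\hat x_p)\big]>\eta.$$
The average agreement of its two words with $\hat x$ is $1/2$ plus the left-hand side. Hence $x\in\mathrm{List}(Z)$. ∎

**Lemma 8.** *There is an absolute constant $c_1>0$ such that, for fixed $a,t\ge2$, one can construct from $\varphi$ in polynomial time a coloring system on $I$ with these properties.*

1. *If no $x$ is winning, then every set of at most $(2^t-1)\rho|I|$ indices is colorable.*
2. *If $x$ is winning, then $U(x)$ is a $(c_1/t,\ 6/2^a,\ t2^a)$-obstruction.*

*Proof.* A *certificate* $\pi$ consists of a set $Z_\pi\subseteq I$ of size at most $(2^t-1)\rho|I|$ and, for each $x\in\mathrm{List}(Z_\pi)$, a string $y$ with $\varphi(x,y)=1$. We pad certificates to a common polynomial length. They can be recognized in polynomial time. A winning $x$ cannot lie in $\mathrm{List}(Z_\pi)$, so Lemma 7 gives
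$$\frac{|Z_\pi\cap U(x)|}{|U(x)|}\le2^t\rho=(2/2^a)^t. \tag{3.4}$$

Divide the coordinates of an index into $t$ blocks of size $a$. The *$i$-th face* of $g$ is the pair consisting of $i$ and the tuple $g$ with block $i$ erased. For each face $F$, create a set $X_F$ of vertices, one for each bit of an encoded certificate.

For $g\in I$, let $D_g$ be a circuit whose inputs are the sets $X_F$ for the $t$ faces of $g$. It accepts exactly when all $t$ words equal $\mathrm{Enc}(\pi)$ for a single certificate $\pi$ with $g\in Z_\pi$. Since $\mathrm{Enc}$ is linear, $D_g$ can be built in polynomial time. Let $G_g$ be its graph from Fact 1. All vertices of $G_g$ other than the inputs are private to $g$.

Suppose no $x$ is winning. Then every set $Z$ of the stated size equals $Z_\pi$ for some certificate $\pi$. Write $\mathrm{Enc}(\pi)$ on every face. For each $g\in Z$, this extends to a proper coloring of $G_g$, and the extensions use disjoint private vertices. This proves the first claim.

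Now let $x$ be winning. For each $i$, exactly $2^a|U(x)|$ indices share their $i$-th face with a member of $U(x)$. This gives (O2).

For (O1), fix a coloring. At a face $F$, each of the three colors defines an indicator word on $X_F$. Say that $\pi$ is *present* at $F$ if $\mathrm{Enc}(\pi)$ is at distance less than $\delta_0/2$ from one of these words. At most three certificates are present at each face.

Put $c_1=c\delta_0/2$, and suppose that less than a $c_1/t$ fraction of the edges of $G_g$ are monochromatic. By Fact 1, the input word is at distance less than $\delta_0/(2t)$ from an accepted input. So some certificate $\pi$ with $g\in Z_\pi$ is present at all $t$ faces of $g$.

Let $U_\pi$ be the set of $g\in U(x)\cap Z_\pi$ such that $\pi$ is present at all faces of $g$. Identify $U(x)$ with $([L]^a)^t$. Let $\mu_\pi$ be the density of $U_\pi$, and let $\mu_{\pi,i}$ be the densities of its projections. By (3.4), the Loomis–Whitney inequality and the AM–GM inequality,
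$$\mu_\pi=\mu_\pi^{1/t}\,\mu_\pi^{(t-1)/t}\le\frac2{2^a}\cdot\frac1t\sum_{i=1}^t\mu_{\pi,i}.$$
At most three certificates are present at each face, so $\sum_\pi\mu_{\pi,i}\le3$ for every $i$. Therefore $\sum_\pi\mu_\pi\le6/2^a$, which proves (O1). ∎

### 3.3 Combining the Pieces

*Proof of Theorem 1.* The upper bound is Lemma 1. For the lower bound, it suffices to rule out the ratio $(1-4\varepsilon)\gamma$ whenever $1/\varepsilon\ge5$ is an integer.

Let $a$ be the least integer with $2^a\ge12\gamma/\varepsilon$. Use $\delta=c_1/t$ and $\Lambda=t2^a$ in (3.1). With constants depending on $\varepsilon$,
$$\ell=O(t\log\gamma),\qquad d=O(t^2\gamma^2\log^2\gamma),\qquad\Delta=O(t^3\gamma^2\log^3\gamma).$$
Thus $K$ is bounded by a polynomial in $t$ and $\gamma$, and we can choose $t=O(\log\gamma)$ with $2^t-1\ge K$. This gives $q=O(\gamma^2\log^6\gamma)$.

Given $\varphi$, apply Lemma 8 and then the reduction of Section 3.1. By Lemma 3, the hypergraph has hereditary gap at most $\gamma$. Put $N=M\rho|I|$, and require $P=(1-\varepsilon)QN$ hyperedges to survive.

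- If some $x$ is winning, then by Lemma 4, with probability at least $0.9$, the set $E(U(x))$ is feasible and has value at most $(1+3\varepsilon)N/\gamma$.
- If no $x$ is winning, then by Lemma 6 with $n_0=\rho|I|$, with probability at least $0.9$, every feasible set has value at least $(1-\varepsilon)N$.

Reject if there are fewer than $P$ hyperedges. Otherwise run the supposed approximation algorithm and evaluate its output with the oracle. Accept if the output is feasible and has value less than $(1-\varepsilon)N$.

Since $(1-4\varepsilon)(1+3\varepsilon)<1-\varepsilon$, we accept with probability at least $0.6$ in the first case and at most $0.1$ in the second. Hence $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Pi_2^p/\mathrm{poly}$, and the polynomial hierarchy collapses by Yap's theorem [23]. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $\varepsilon=1/2$ and $\gamma=\lfloor c_2\sqrt q/\log^3q\rfloor$, for a small constant $c_2>0$. The hyperedges have size at most $q$. Pad them to size $q$ with private vertices. ∎

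*Proof of Theorem 2.* The upper bounds are Lemma 2. For the lower bound we follow Selman's argument for selective sets [24].

Use (3.1) with $\delta=c$, $\Lambda=1$ and $\varepsilon=1/5$. The hyperedges then have size $O(\gamma\log^3\gamma)$. After padding, we may take $\gamma=\Omega(q/\log^3q)$ for any large $q$. Suppose that some algorithm has ratio less than $\gamma/4$.

Given two circuits $D_0,D_1$, form a coloring system on $\{0,1\}$ from vertex-disjoint copies of their graphs from Fact 1. Apply Section 3.1, and require $P=0.8\,QM$ hyperedges to survive.

Suppose that $D_b$ is unsatisfiable and $D_{1-b}$ is satisfiable. Then $\{b\}$ is a $(c,0,1)$-obstruction. By Lemma 4, with probability at least $0.9$ the instance is feasible and $\mathrm{OPT}\le1.6M/\gamma$. By Lemma 5, any set with at least $P/2$ hyperedges in $E(\{1-b\})$ has value at least $0.4M$. So with probability at least $0.6$, the algorithm keeps fewer hyperedges of the satisfiable circuit than of the unsatisfiable one. Repeating and taking a majority makes the error exponentially small.

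We can thus identify the satisfiable circuit of a pair whenever exactly one is satisfiable. Given any circuit, apply this procedure to the two restrictions of its first input, and continue with the selected restriction. If the circuit is satisfiable, then with high probability every selected restriction is satisfiable. We end with a satisfying assignment, which we can check. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
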